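# A Short Stability Proof for the Hybrid Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerard, De Schutter and Verhaegen proposed a discontinuous gradient flow for differentiable convex programs and stated that it is uniformly asymptotically stable when it has a unique stationary point. This paper proves that theorem, globally and for all Filippov solutions, for every such program that has a minimizer. The proof uses one consequence of the gradient inequality and the squared distance to a fixed point. It needs no constraint qualification, no multipliers, no description of the sliding modes and no nonsmooth Lyapunov theorem. With several stationary points, and still assuming a minimizer, every solution converges to one of them. The limit is optimal under Slater's condition, but need not be optimal without it.

*Key words:* Convex optimization, Steepest descent method, Filippov solutions, Asymptotic stability, Fejér monotonicity.

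## 1 Introduction

A convex program can be solved on-line by a dynamical system that comes to rest at the optimum. The hybrid steepest descent method of Gerard, De Schutter and Verhaegen [7] descends the cost at feasible points and the violated constraints elsewhere. Its main theorem [7, Theorem 4] asserts uniform asymptotic stability when the stationary point is unique.

Three lines of earlier work bear on this theorem:

- **Nonsmooth Lyapunov analysis.** The argument in [7] identifies the stationary points through the Karush-Kuhn-Tucker (KKT) conditions. It then applies a theorem of Shevitz and Paden [13] to a weighted penalty function, treating three regions and the switching surfaces separately.
- **Related discontinuous flows.** Other such systems for convex programs are studied in [5], [6], [8]. Pedregal [10] considers a very similar vector field and studies local stability under constraint qualifications.
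- **Switching subgradient methods.** The discrete-time counterpart goes back to Polyak [11], and its continuous-time limit is examined in [14]. The classical convergence proof follows the distance to a strictly feasible, nearly optimal point; see [1].

The last argument is the simplest of these and the closest to the one given here. The use of a ball inside a sublevel set comes from that tradition. Monotonicity of distances, and the distinction between feasible sets with and without interior, appear in the work of Motzkin and Schoenberg [9]. The length estimate in Section 4 is a standard device for monotone flows [2].

The theorem of [7], however, does not assume a strictly feasible point. Section 5 gives a problem covered by it which has no such point and no KKT multiplier, and on which the Lyapunov function of [7] fails for every weight.

This paper shows that the degenerate cases need very little extra work. If the feasible set has no interior, the Filippov construction ignores it, and all its points are stationary. If it has interior, a single ball gives strict decrease, with uniformity supplied by compactness. We know of no earlier proof along these lines for the theorem in this generality.

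Section 2 states the problem. The stability theorem is proved in Section 3, from three short lemmas. Section 4 treats the other continuous-time claims of [7], and Section 5 shows where the hypotheses are needed.

## 2 Problem formulation

Let $q,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be differentiable and convex. Put $G=\max_i g_i$ and consider

$$\min_{x\in C} q(x),\qquad C=\{x: G(x)\le 0\}. \tag{1}$$

**Assumption 1** Problem (1) has a minimizer.

This is how we read Assumptions 1 and 2 of [7], where the optimal value $q^*$ is written as a minimum and an optimal point is taken to exist. Example 1 shows that a finite infimum would not be enough. Assumption 1 is in force throughout Sections 3 and 4.

The system under study is

$$\dot x=f(x),\qquad f(x)=\begin{cases}-\nabla q(x) & \text{if } x\in C,\\[2pt] -\sum_{i\in L(x)}\nabla g_i(x) & \text{if } x\notin C,\end{cases} \tag{2}$$

with $L(x)=\{i: g_i(x)\ge0\}$.

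The set $C$ is called *solid* if it has an interior point. Otherwise, being convex, it lies in a hyperplane and has Lebesgue measure zero. *Slater's condition* means that $G(y)<0$ for some $y$. It is assumed only where this is stated.

## 3 Analysis of the hybrid flow

### 3.1 Filippov solutions and a basic inequality

Differentiable convex functions have continuous gradients [12, Corollary 25.5.1], so $f$ is measurable and locally bounded.

**Definition** [4] Let

$$K[f](x)=\bigcap_{\delta>0}\ \bigcap_{\mu(N)=0}\overline{\operatorname{co}}\, f\big(B(x,\delta)\setminus N\big), \tag{3}$$

where $\mu$ is Lebesgue measure and $B(x,\delta)$ is the open ball. A *solution* of (2) is a locally absolutely continuous curve with $\dot x(t)\in K[f](x(t))$ for almost all $t$. A point $p$ is *stationary* if the constant curve $p$ is a solution, that is, if $0\in K[f](p)$.

Two standard facts, valid for any measurable and locally bounded $f$, will be used [3], [4]:

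- **(F1)** If $A$ is compact, so is $\{(x,v):x\in A,\ v\in K[f](x)\}$.
- **(F2)** A solution starts from every point. A maximal solution that stays bounded is defined for all $t\ge0$.

Solutions are taken to be maximal and to start at time $0$. Their uniqueness is not needed. For every fixed $y$ and almost all $t$,

$$\frac{d}{dt}\,\tfrac12\|x(t)-y\|^2=\dot x(t)^T(x(t)-y). \tag{4}$$

The next lemma estimates the right-hand side.

**Lemma 1** *Let $y\in C$, $x\in\mathbb R^n$ and $v\in K[f](x)$. Then at least one of the following holds:*

*(a) $C$ is solid, $x\in C$, and $v^T(x-y)\le q(y)-q(x)$;*

*(b) $G(x)\ge0$ and $v^T(x-y)\le G(y)-G(x)$.*

**Proof** For $u\in C$, convexity gives $f(u)^T(u-y)\le q(y)-q(u)$. For $u\notin C$ it gives

$$f(u)^T(u-y)\le\sum_{i\in L(u)}\big(g_i(y)-g_i(u)\big)\le G(y)-G(u),$$

because no term of the sum is positive and one of them has $g_i(u)=G(u)$.

In (3), take $N=\emptyset$ if $C$ is solid and $N=C$ otherwise. A linear function has the same supremum over a set and over its closed convex hull. Hence there are points $u_k\notin N$ with $u_k\to x$ and

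$$v^T(x-y)\le f(u_k)^T(x-y)+\tfrac1k=f(u_k)^T(u_k-y)+o(1).$$

If infinitely many $u_k$ lie in $C$, then $C$ is solid and the limit along them gives (a). Otherwise the limit gives (b). ∎

In particular, for $y\in C$ and $v\in K[f](x)$,

$$v^T(x-y)\le0\quad\text{unless $C$ is solid, $x\in C$ and $q(x)<q(y)$.} \tag{5}$$

### 3.2 Stationary points

**Lemma 2** *Let $y$ be a minimizer or, if $C$ is not solid, any point of $C$. Then $\|x(t)-y\|$ is nonincreasing along every solution, and $y$ is stationary. All solutions are bounded and defined for all $t\ge0$.*

**Proof** The exception in (5) cannot occur, so (4) gives the monotonicity. A solution starting at $y$ is therefore constant. Since a minimizer exists, all solutions are bounded, and (F2) applies. ∎

The following converse is not needed for the stability theorem.

**Theorem 1** *Every stationary point is feasible. Under Slater's condition, the stationary points are exactly the minimizers.*

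**Proof** Let $x$ be stationary and take $v=0$ in Lemma 1. If $x\notin C$, neither (a) nor (b) can hold, so $x\in C$. If $G(y)<0$, then (b) cannot hold, so $q(x)\le q(y)$. Under Slater's condition such points $y$ are dense in $C$ by convexity, so $x$ is a minimizer. Minimizers are stationary by Lemma 2. ∎

### 3.3 Asymptotic stability

**Lemma 3** *If a compact set $A$ contains no stationary point, there is a $T$ such that no solution stays in $A$ throughout a time interval of length $T$.*

**Proof** We first find a point $z$ such that

$$v^T(x-z)<0\qquad\text{for all } x\in A,\ v\in K[f](x). \tag{6}$$

If $C$ is not solid, then $A\cap C=\emptyset$ by Lemma 2. Any $z\in C$ then works, by Lemma 1(b).

Let $C$ be solid. By Lemma 2, $A$ contains no minimizer, so $q^*<c:=\min_{A\cap C}q$, with $c=+\infty$ if $A\cap C=\emptyset$. The interior of a solid convex set is dense in it. Hence $C\cap\{q<c\}$ contains a closed ball, with some center $z$ and radius $r>0$. By (5), $v^T(x-y)\le0$ for every $x\in A$, every $v\in K[f](x)$ and every $y$ in this ball. Maximizing over $y$ gives

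$$v^T(x-z)\le-r\|v\|. \tag{7}$$

Here $v\ne0$ because $x$ is not stationary, so (6) holds.

By (F1), the left-hand side of (6) is at most $-\eta$ for some $\eta>0$. By (4), $\frac12\|x(t)-z\|^2$ decreases at rate at least $\eta$ while $x(t)\in A$. Any $T>\max_{x\in A}\|x-z\|^2/(2\eta)$ therefore works. ∎

We can now prove Theorem 4 of [7], in its global form.

**Theorem 2** *Suppose that (1) has a minimizer and that (2) has a unique stationary point $p$. Then $p$ is the minimizer and is globally uniformly asymptotically stable. More precisely, $\|x(t)-p\|$ is nonincreasing along every solution, and for all $0<\varepsilon<R$ there is a $T$ such that every solution satisfies*

$$\|x(0)-p\|\le R\quad\Longrightarrow\quad\|x(t)-p\|<\varepsilon\ \text{ for all } t\ge T.$$

**Proof** By Lemma 2, every minimizer equals $p$ and $\|x(t)-p\|$ is nonincreasing. Take $T$ from Lemma 3 for the set $A=\{x:\varepsilon\le\|x-p\|\le R\}$. A solution with $\|x(0)-p\|\le R$ is outside $A$ at some time in $[0,T]$. Its distance to $p$ is then less than $\varepsilon$, and it remains so. ∎

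Since (2) is autonomous, these estimates are also uniform in the initial time.

## 4 Convergence, feasibility and descent

For several stationary points, [7] appeals to a nonsmooth invariance principle. The lemmas above give convergence to a single point directly.

**Theorem 3** *If (1) has a minimizer, every solution of (2) converges to a stationary point. Under Slater's condition, the limit is a minimizer.*

**Proof** Let $A_t$ be the closure of $x([t,\infty))$. These nested sets are compact by Lemma 2, and each contains a stationary point by Lemma 3. The stationary points form a closed set by (F1). Some stationary point $s$ therefore lies in every $A_t$, so it is a cluster point of $x(t)$ as $t\to\infty$. It remains to show that $x(t)$ converges.

- If $C$ is not solid, then $s\in C$ by Theorem 1. By Lemma 2, $\|x(t)-s\|$ is nonincreasing, so it tends to $0$.
- If $A_0$ contains a minimizer $p$, then $\|x(t)-p\|$ is nonincreasing with infimum $0$, so $x(t)\to p$.
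- Otherwise $C$ is solid and $A_0$ contains no minimizer. Only these two properties were used to obtain (7), so (7) holds on $A_0$. Integrating (4) gives $r\int_0^\infty\|\dot x\|\,dt\le\frac12\|x(0)-z\|^2$. The curve has finite length, so it converges.

The last assertion follows from Theorem 1. ∎

The three design requirements in Section 2 of [7] are entry into $C$, invariance of $C$, and strict descent to $q^*$. Under Slater's condition they also follow from Lemma 1.

**Theorem 4** *Suppose that (1) has a minimizer. Once a solution is in $C$, it stays there and $q(x(t))$ is nonincreasing. If moreover $G(y)<0$ for some $y$, then:*

*(i) the solution reaches $C$ by time $\|x(0)-y\|^2/(2|G(y)|)$;*

*(ii) from its entry into $C$, $q(x(t))$ decreases strictly as long as it exceeds $q^*$, and it tends to $q^*$.*

**Proof** Let $x(t_1)\in C$ and $D=\{u\in C:q(u)\le q(x(t_1))\}$. Suppose that $x(t_2)\notin D$ for some $t_2>t_1$, and let $\tau$ be the last time in $[t_1,t_2]$ with $x(\tau)\in D$. On $(\tau,t_2]$, the point $x(t)$ is either infeasible or has a larger cost than $x(\tau)$. By (4) and (5), $\|x(t)-x(\tau)\|$ is nonincreasing on $[\tau,t_2]$. Thus $x(t_2)=x(\tau)\in D$, a contradiction. This proves the first assertion.

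While $x(t)\notin C$, Lemma 1(b) shows that the derivative in (4) is at most $G(y)<0$. This gives (i).

For (ii), suppose that $x(t_1)\in C$ and $q(x(t_2))=q(x(t_1))$ with $t_2>t_1$. The cost is then constant on $[t_1,t_2]$. By (4) and (5), applied with the point $x(t_1)$, the solution is constant there too. So $x(t_1)$ is stationary, and it is a minimizer by Theorem 1. Finally, $q(x(t))\to q^*$ by Theorem 3. ∎

## 5 Two examples

**Example 1** Let $n=m=1$ and $g_1(x)=\max(x,0)^2$. Then $C=(-\infty,0]$, and Slater's condition fails.

For $q(x)=(x+1)^2$ we have $K[f](0)=[-2,0]$. The origin is stationary but not optimal, and the solution $x(t)=e^{-2t}$ converges to it without entering $C$. Thus three claims of [7] need a hypothesis such as Slater's: that stationary points are optimal, that $C$ is reached in finite time, and that all solutions approach the optimal set.

For $q(x)=e^x$, the infimum over $C$ is finite but not attained. The origin is the only stationary point, with $K[f](0)=[-1,0]$. It is unstable, since every solution with $x(0)<0$ tends to $-\infty$. Attainment of the minimum therefore cannot be dropped from Theorem 2.

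**Example 2** Let $n=2$, $m=1$, $q(x)=x_1-x_2$ and $g_1(x)=x_1^2+4x_2^2$. Then $C=\{0\}$ and $K[f](x)=\{-(2x_1,8x_2)^T\}$ for all $x$. The origin is the only stationary point, so Theorem 2 applies. There is no KKT multiplier, since $\nabla g_1(0)=0\ne\nabla q(0)$.

The Lyapunov function of [7] is here $V=\max(q,0)+\beta g_1$ with $\beta>0$. At $x=(2s,s)^T$ with $s>0$,

$$\dot V=4s-80\beta s^2,$$

which is positive for $s<1/(20\beta)$. For every weight $\beta$, the function $V$ thus increases along solutions at points arbitrarily close to the optimum.

## 6 Conclusion

For a differentiable convex program with a minimizer, the stability theorem of [7] follows from two observations. The distance to a minimizer never increases. On a compact set without stationary points, the squared distance to one suitably chosen point decreases at a uniform rate. Neither observation needs a constraint qualification. Slater's condition enters only to identify all stationary points with minimizers and to obtain finite-time feasibility and strict descent. The discretized versions of the method are not considered here.
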